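\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eop}{\ \rule{5pt}{5pt}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}

\begin{document}

\title{Parallel Information Algorithm with Local Tuning for Gaussian Fields with Independent Increments of Arbitrary Unknown Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local tuning is used in global optimization when the local constants of the objective function are unknown. We prove that for centered Gaussian fields with independent increments nothing needs to be known or assumed about these constants. In every fixed dimension $N$, and for arbitrary variances of the increments, a locally tuned bisection algorithm finds the exact minimum over a grid of $(n+1)^N$ points with probability $1-\delta$. Its number of iterations is polynomial in $\log n$ and $1/\delta$ for any number of processors, including one. A Peano-curve version is analysed for Gaussian fields whose variogram is a metric satisfying a quasisymmetry condition. For $N=1$, continuous paths and fixed $\delta\le1/4$, the algorithm comes within $\epsilon$ of the global minimizer in $O(\log^3(1/\epsilon))$ trials. In the worst case over the variances, no method improves on this by more than a factor $O((\log\log(1/\epsilon))^3)$.
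\end{abstract}

\section{Introduction}

We are concerned with the global minimization of a multiextremal function $\phi(y)$ over a hyperinterval $D\subset R^N$ by means of {\it trials}, that is, evaluations at chosen points. A Peano curve $y(x)$ turns a Lipschitz problem of this kind into the minimization of the H\"older function $f(x)=\phi(y(x))$ on $[0,1]$. The information algorithm \cite{Str} and its parallel form \cite{SS} work with a single estimate of the H\"older constant of $f$.

{\it Local tuning} \cite{S95} uses a separate estimate on each subinterval; see \cite{KPS} for a version on boxes. Sergeyev \cite{S99} combined it with parallel trials in the algorithm PLT. He observed a more than fourfold saving in trials, at the price of missing the solution in two to four tests out of a hundred. His Theorem~2 shows that an adequate estimate near one preimage of the minimizer is enough for convergence. That condition involves both the minimizer and the run of the method. It does not tell us how to choose the reliability parameter $r$, or how many trials will be needed.

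Some assumption on $\phi$ is unavoidable: on sufficiently rich classes, a method using only local information succeeds on every function only by sampling densely \cite{SB}. We ask whether the assumption has to say anything about the local constants themselves.

We study this question for independent Gaussian increments, the kind of model from which both Kushner's method \cite{Ku} and the information approach \cite{Str} were derived. Let $n=2^m$, $m\ge1$, and identify a uniform grid on $D$ with $G=\{0,\ldots,n\}^N$. A centered Gaussian field with independent increments on $G$ has the form
\begin{equation}
\phi(y)=\sum_{u\in G,\ u\le y}\sigma_u g_u, \label{model}
\end{equation}
where $u\le y$ is meant coordinatewise and the $g_u$ are independent standard normal variables. The $(n+1)^N$ numbers $\sigma_u\ge0$ play the part of the local constants. We take them to be {\it unknown and arbitrary}. Thus the field may have flat regions, strong anisotropy, and narrow zones carrying almost all of its variation.

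The closest results known to us concern the standard Wiener process, where $N=1$ and the variances are equal and known. Calvin, Hefter and Herzwurm \cite{CHH} obtained every polynomial rate of convergence. Grill, Valko and Munos \cite{GVM} approximated the optimal value within $\epsilon$ by $O(\log^2(1/\epsilon))$ trials on average. Estimation of the variance during the search was studied by Locatelli \cite{Lo}. The parameter-free methods of \cite{BGV} have bounds that depend on smoothness parameters of the objective. We know of no earlier polylogarithmic bound that is uniform over the variances, even for $N=1$.

We analyse a simplified relative of PLT, which cuts at midpoints and uses no global estimate. The following is proved.
\begin{description}
\item[-] In the model (\ref{model}), for fixed $N$, it finds the exact minimum over $G$ with probability at least $1-\delta$ and stops after a number of iterations polynomial in $m$ and $1/\delta$. Neither this bound nor the choice of $r$ depends on the $\sigma_u$ (Theorem~1).
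\item[-] A similar bound holds along the Hilbert curve for centered Gaussian fields whose variogram is a metric satisfying a quasisymmetry condition. Here $r$ and the bound depend on the constants of that condition (Theorem~2).
\item[-] For Brownian motion under an arbitrary unknown continuous time change and fixed $\delta\le1/4$, it comes within $2^{-m}$ of the minimizer in $O(m+m^3/p)$ iterations on $p$ processors (Theorem~3). Every method needs $\Omega(m^3/\log^3m)$ trials for some time change (Theorem~4).
\end{description}

Section 2 contains the algorithm and the upper bounds. Section 3 compares it with other methods and proves the lower bound. Section 4 concludes the paper.

\section{The algorithm and its convergence conditions}

A {\it box} is a product of dyadic intervals $[i2^k,(i+1)2^k]\subseteq[0,n]$, where $i,k\ge0$ are integers. An edge of a box is {\it long} if its length is at least 2. For a reliability parameter $r\ge1$, the {\it characteristic} of a pair of points is
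\begin{equation}
R(a,b)=r|\phi(a)-\phi(b)|-(\phi(a)+\phi(b)). \label{R}
\end{equation}
Up to a factor 2 and a change of the parameter $r$, this is the characteristic used in the proof of \cite[Theorem 2]{S99}, with the local constant of each interval estimated by its own slope. We call the following method ELT (edgewise local tuning).

\begin{description}
\item[Step 0.] Execute trials at the vertices of $[0,n]^N$. The current partition consists of this one box.
\item[Step 1.] Let $z^*$ be the least value found so far.
\item[Step 2.] Give each box of the partition the largest of the characteristics (\ref{R}) of its long edges, or $-\infty$ if it has none.
\item[Step 3.] Call a box {\it eligible} if its characteristic exceeds $-2z^*$. If no box is eligible, return a best trial point and Stop.
\item[Step 4.] Select the $p$ eligible boxes with the largest characteristics, or all eligible boxes if there are fewer than $p$.
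\item[Step 5.] In parallel, cut each selected box in half across a long edge realizing its characteristic, and execute trials at the at most $2^{N-1}$ new vertices. Go to Step 1.
\end{description}

Ties are broken arbitrarily. Choosing the direction of a cut from observed variation is a familiar device; see, for example, \cite{Bu}.

Let $\phi^*=\min_G\phi$. We call a pair {\it active} if $R(a,b)>-2\phi^*$, that is, if
\begin{equation}
r|\phi(a)-\phi(b)|>(\phi(a)-\phi^*)+(\phi(b)-\phi^*). \label{act}
\end{equation}
We must show that the boxes around a minimizer have active edges, and that active edges produce few cuts.

The first lemma applies to any centered Gaussian field on a finite set $G$ whose {\it variogram} $d(a,b)=\E(\phi(a)-\phi(b))^2$ satisfies the triangle inequality. Write $\phi(y)=\langle g,w_y\rangle$ with a standard Gaussian vector $g$, so that $d(a,b)=|w_a-w_b|^2$. Fix $\delta\in(0,1)$ and put
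\[
L=\ln(4|G|/\delta)>1,\qquad \lambda=2304\,r^2L^3/\delta^2 .
\]
Call a point $o\in G$ {\it regular} if there is a vector $v$ such that
\begin{equation}
|v|^2\le2L,\qquad \langle v,w_y-w_o\rangle\ge\tfrac12|w_y-w_o|\quad\mbox{for all }y\in G. \label{reg}
\end{equation}

\head{Lemma 1.} Let $\kappa,M\ge1$. Suppose that each $o\in G$ is assigned a nonrandom family $\mathcal P(o)$ of at most $M$ pairs $(a,b)$ with
\[
d(a,b)>0,\qquad \max\{d(a,o),d(b,o)\}\le\kappa\,d(a,b).
\]
If $r\ge100\kappa ML/\delta$, then with probability at least $1-\delta$ there is a global minimizer $o$ such that:
\begin{description}
\item[i.] $o$ is regular;
\item[ii.] every pair of $\mathcal P(o)$ is active;
\item[iii.] every active pair $(a,b)$ satisfies $d(a,b)>0$ and $d(a,o)\le\lambda\,d(a,b)$.
\end{description}

\head{Proof.} The point $o$ is a minimizer exactly when $g$ lies in the closed convex cone
\[
\mathcal C_o=\{g:\langle g,w_y-w_o\rangle\ge0\mbox{ for all }y\in G\}.
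\]
Keep one point $o$ for each distinct vector $w_o$. The corresponding cones partition the space up to null sets. Those of probability less than $e^{-L}$ have total probability at most $\delta/4$. Fix one of the others, let $\Pb_o$ and $\E_o$ refer to conditioning on it, and put $v=\E_og\in\mathcal C_o$.

{\it Regularity.} Jensen's inequality gives
\[
e^{|v|^2}\le\E_oe^{\langle g,v\rangle}\le e^{L+|v|^2/2},
\]
so $|v|^2\le2L$. (This is the standard level-one inequality; cf.\ \cite{Ta}.) By the triangle inequality,
\[
2\langle w_a-w_o,w_y-w_o\rangle=d(a,o)+d(y,o)-d(a,y)\ge0 .
\]
Hence each unit vector $e=(w_a-w_o)/|w_a-w_o|$ belongs to $\mathcal C_o$, and $\langle g,e\rangle\ge0$ on $\mathcal C_o$. Consequently, under $\Pb_o$ and given the component of $g$ orthogonal to $e$, the variable $\langle g,e\rangle$ is standard normal restricted to a half-line $[t_0,\infty)$ with $t_0\ge0$. The mean of this law and the maximum of its density are both equal to
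\[
e^{-t_0^2/2}\Big/\int_{t_0}^\infty e^{-t^2/2}dt\ \ge\ \sqrt{2/\pi}.
\]
Averaging gives $\langle v,e\rangle\ge1/2$, which proves (\ref{reg}).

{\it Increments near the minimizer.} Let $(a,b)\in\mathcal P(o)$ and $x=w_a-w_b$. Since
\[
|x|^2=\langle x,w_a-w_o\rangle-\langle x,w_b-w_o\rangle,
\]
one of the unit vectors $e$ above satisfies $|\langle x,e\rangle|\ge|x|/(2\sqrt\kappa)$. Given the orthogonal component, the event $|\langle g,x\rangle|\le\theta|x|$ confines $\langle g,e\rangle$ to an interval of length at most $4\theta\sqrt\kappa$. The conditional density is bounded by the conditional mean, so this event has $\Pb_o$-probability at most
\[
4\theta\sqrt\kappa\,\langle v,e\rangle\le4\theta\sqrt{2\kappa L}.
\]
Take $\theta=4\sqrt{\kappa L}/r$. Outside an event of $\Pb_o$-probability at most $16\sqrt2\,\kappa LM/r\le\delta/4$, we get
\begin{equation}
r|\phi(a)-\phi(b)|>4\sqrt{\kappa L\,d(a,b)}\quad\mbox{for all }(a,b)\in\mathcal P(o). \label{vis}
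\end{equation}

{\it Growth away from the minimizer.} Let $\eta=\delta/(12L)$. We have $\mathcal C_o+\eta v\subseteq\mathcal C_o$, and a change of variables gives
\[
\Pb_o(g-\eta v\in\mathcal C_o)=\E_o\exp\bigl(-\eta\langle g,v\rangle-\eta^2|v|^2/2\bigr)\ge1-3\eta L=1-\delta/4 .
\]
On this event (\ref{reg}) yields
\begin{equation}
\phi(y)-\phi^*\ge\tfrac12\eta\sqrt{d(y,o)}\quad\mbox{for all }y\in G. \label{grow}
\end{equation}

Finally, outside an event of unconditional probability at most $2|G|^2e^{-2L}\le\delta/4$,
\begin{equation}
|\phi(a)-\phi(b)|\le2\sqrt{L\,d(a,b)}\quad\mbox{for all }a,b\in G. \label{mod}
\end{equation}
After summation over the cones, the exceptional events have total probability at most $\delta$. By (\ref{mod}), the right side of (\ref{act}) is at most $4\sqrt{\kappa L\,d(a,b)}$ for a pair of $\mathcal P(o)$, so (\ref{vis}) gives ii. For an active pair, (\ref{grow}) and (\ref{mod}) give $\frac12\eta\sqrt{d(a,o)}<2r\sqrt{L\,d(a,b)}$, which is iii.\eop

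\medskip
In the model (\ref{model}) we take $w_y=(\sigma_u1_{\{u\le y\}})_{u\in G}$. Then
\[
d(a,b)=\sum_u\sigma_u^2\,|1_{\{u\le a\}}-1_{\{u\le b\}}|,
\]
and the triangle inequality holds. For $a\le b$, $d(a,b)$ is the sum of $\sigma_u^2$ over
\[
S(a,b)=\{u: u\le b,\ u\not\le a\}.
\]
There may be very many active pairs, for instance when $\phi$ depends on one coordinate only. The next lemma shows that they have few disjoint projections.

\head{Lemma 2.} In the model (\ref{model}), let $o$ be regular and fix a coordinate $i$. Let $(a^j,b^j)$, $1\le j\le q$, be pairs differing only in this coordinate, with $a^j_i<b^j_i$. Suppose that the intervals $(a^j_i,b^j_i]$ are disjoint, $d(a^j,b^j)>0$, and $d(a^j,o)\le\lambda\,d(a^j,b^j)$. Then
\[
q<2\ell k^N,\qquad\mbox{where }\ \ell=\lceil128\lambda L\rceil,\quad k=\lfloor64N^2L\rfloor+1 .
\]

\head{Proof.} Suppose not, and keep exactly $q=2\ell k^N$ pairs. For each coordinate $l$, sort the pairs by $a^j_l$, breaking ties arbitrarily, and divide them into $k$ consecutive classes of equal size. The {\it type} of a pair is the list of its $N$ classes. Call a type {\it rich} if it contains at least $\ell$ pairs. The rich types together contain at least $q/2$ pairs.

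Choose a maximal family of rich types in which any two differ in every coordinate, and let $t$ be its size. Every rich type shares a class with a chosen one. Hence $tNq/k\ge q/2$, and
\begin{equation}
t\ge k/(2N)>32NL. \label{many}
\end{equation}
For each chosen type let $[c^-,c^+]$ be the smallest hyperinterval containing its pairs. For every $l$, the $t$ intervals $(c^-_l,c^+_l]$ are disjoint, because they come from different classes. If $u\in S(c^-,c^+)$, then $u_l\in(c^-_l,c^+_l]$ for some $l$. Thus each $u$ lies in at most $N$ of the $t$ sets $S(c^-,c^+)$.

Fix a chosen type and let $(a,b)$ be its pair with the least $d(a,b)$. The sets $S(a^j,b^j)$ of its pairs are disjoint subsets of $S(c^-,c^+)$. Therefore
\[
d(c^-,a)+d(a,c^+)=d(c^-,c^+)\ge\ell\,d(a,b)\ge128L\,d(a,o).
\]
For one of the corners $c\in\{c^-,c^+\}$ the number $\rho=|w_c-w_a|$ is thus positive and satisfies $|w_a-w_o|\le\rho/(8\sqrt L)$. In particular $|w_c-w_o|\ge7\rho/8$. By (\ref{reg}),
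\[
\langle v,w_c-w_a\rangle\ge\tfrac12|w_c-w_o|-|v|\,|w_a-w_o|\ge\Bigl(\frac7{16}-\frac{\sqrt2}8\Bigr)\rho\ge\frac\rho4 .
\]
The vector $w_c-w_a$ is supported on $S(c^-,c^+)$, so the sum of $v_u^2$ over this set is at least $1/16$. Summing over the chosen types gives $t/16\le N|v|^2\le2NL$, contrary to (\ref{many}).\eop

\head{Theorem 1.} Let $\phi$ have the form (\ref{model}) with arbitrary $\sigma_u\ge0$. Let
\[
r\ge100N(m+1)^NL/\delta,\qquad Q=\bigl(C_N\,r^2L^{N+5}/\delta^2\bigr)^N,
\]
where $L=\ln(4(n+1)^N/\delta)$ and $C_N$ is a suitable constant depending only on $N$. With probability at least $1-\delta$, for every $p\ge1$, ELT stops after at most $4NmQ$ iterations and returns a global minimizer of $\phi$ over $G$. For the least admissible $r$ we have $Q=O_N\bigl((L^{3N+7}/\delta^4)^N\bigr)$.

\head{Proof.} Given $o$ and a box containing it, let $[c^-,c^+]$ be the smallest face of the box that contains $o$; it may be a vertex or the whole box. Its $l$th factor is either $\{o_l\}$ or a dyadic interval with $o_l$ in its interior. Hence at most $(m+1)^N$ such faces arise for a given $o$, and all their edges are long.

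The variogram is additive along a monotone edge path from $c^-$ to $c^+$. So the face has an edge $(a,b)$ with $d(a,b)\ge d(c^-,c^+)/N$. If $d(c^-,c^+)>0$, put this edge in $\mathcal P(o)$. Since $d(y,o)\le d(c^-,c^+)$ for every grid point $y$ of the face, Lemma~1 applies with $\kappa=N$ and $M=(m+1)^N$. We work on the event that it provides.

Call a box {\it active} if it has an active long edge. Active boxes are eligible and have larger characteristics than inactive ones. As long as $z^*>\phi^*$, every box of the partition containing $o$ is active. Indeed, otherwise $d(c^-,c^+)=0$, and the trial point $c^-$ is already a minimizer. Thus ELT can stop only with $z^*=\phi^*$.

Mark a dyadic interval of length at least 2 on the $i$th axis if it is the projection of an active pair parallel to that axis. Lemma~2, applied to each of the $m$ lengths, shows that at most $A=2m\ell k^N$ intervals are marked on each axis. Since $m\le2L$, we have $(A+1)^N\le Q$ for a suitable $C_N$. An active box is cut by a hyperplane through the midpoint of a marked interval. Starting from any box and cutting only active boxes, we therefore make fewer than $Q$ cuts.

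Call an iteration {\it full} if it cuts $p$ active boxes. Any other iteration cuts all active boxes. A nested sequence of boxes admits at most $Nm$ cuts. Following such a sequence around $o$, we see that at most $Nm$ non-full iterations start with $z^*>\phi^*$. Once $z^*=\phi^*$, only active boxes are eligible, and each non-full iteration increases the least depth of an active box. So at most $Nm$ further iterations are non-full.

In total, at most $(p-1)Nm$ inactive boxes are cut. Every cut of an active box is reached, through cuts of active boxes only, from the initial box or from a half of one of these. Hence there are at most $(1+2(p-1)Nm)Q\le2pNmQ$ such cuts. The number of iterations is at most $2Nm+2NmQ\le4NmQ$.\eop

\head{Corollary 1.} Theorem 1 remains true if the terms $\sigma_ug_u$ are replaced by independent centered normal scale mixtures, such as symmetric stable, Laplace or Student variables. Their laws may be unknown and different for different $u$.

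\head{Proof.} Write each term as $\sigma_ug_u$ with a random $\sigma_u$ independent of $g$, and condition on the $\sigma_u$.\eop

\medskip
ELT chooses the directions of its cuts. For fields of bounded anisotropy a fixed Peano curve is sufficient, and the increments need not be independent. Let $D=[0,1]^N$ and let $y(x)$ be a curve with the following property of the Hilbert curve. The intervals $[i2^{-kN},(i+1)2^{-kN}]$ of {\it rank} $k$ are mapped onto distinct dyadic cubes of side $2^{-k}$, and the ends of each go to distinct vertices of its cube. Put $G=\{y(i2^{-mN}):0\le i\le2^{mN}\}$, and define $L$ and $\lambda$ as before. We run the univariate ELT on $f(x)=\phi(y(x))$. Now the intervals of rank less than $m$ count as long, and each selected interval is cut into $2^N$ equal parts.

\head{Theorem 2.} Let $\phi$ be a centered Gaussian field on $D$ whose variogram $d$ is a metric. Suppose that, for some $\Gamma\ge1$ and $\alpha>0$,
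\begin{equation}
d(a,b)\le\Gamma\Bigl(\frac{|a-b|}{|a-c|}\Bigr)^\alpha d(a,c)\quad\mbox{whenever }0<|a-b|\le\sqrt N|a-c|. \label{qs}
\end{equation}
Let $r\ge100\,\Gamma N^{\alpha/2}mL/\delta$ and $Q=m(4\sqrt N)^N(\Gamma\lambda)^{N/\alpha}$. With probability at least $1-\delta$, the method returns a global minimizer over $G$ after at most $2m+Q/p$ iterations.

\head{Proof.} For each $o\in G$ choose one grid preimage and a nested sequence of intervals of ranks $0,\ldots,m$ containing it. Let $\mathcal P(o)$ consist of the images $(a,b)$ of the ends of the first $m$ of these intervals. Both $|a-o|$ and $|b-o|$ are at most $\sqrt N|a-b|$. By (\ref{qs}), Lemma~1 applies with $\kappa=\Gamma N^{\alpha/2}$ and $M=m$.

Consider an active interval of rank $k$, let $a,b$ be the images of its ends, and put $h=2^{-k}$. If $|a-o|\ge h$, then (\ref{qs}) and part iii give $1\le\Gamma\lambda(\sqrt Nh/|a-o|)^\alpha$. In either case the cube of the interval lies within distance $2\sqrt Nh(\Gamma\lambda)^{1/\alpha}$ of $o$. Comparing volumes, we find that at most $Q$ long intervals are active. Hence at most $Q/p$ iterations are full. As in Theorem~1, part ii prevents a stop with $z^*>\phi^*$, and at most $2m$ iterations are non-full.\eop

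\medskip
For example, let $N\ge2$, $0<\beta\le1$, and let $\Psi$ be a quasiconformal homeomorphism of $R^N$. The deformed fractional Brownian field with $d(a,b)=|\Psi(a)-\Psi(b)|^\beta$ satisfies (\ref{qs}), because $\Psi$ is quasisymmetric with a power gauge \cite[Chapter 11]{He}. Its local H\"older constants need not be bounded. As in \cite{S99}, the proof follows only one preimage of the minimizer.

For $N=1$ a sharper analysis is possible, and we give it in continuous form. Let
\begin{equation}
f(x)=B(V(x)),\qquad x\in[0,1], \label{time}
\end{equation}
where $B$ is a standard Brownian motion and $V$ is an unknown continuous nondecreasing function with $V(0)=0<V(1)$. The minimizer of $B$ on $[0,V(1)]$ is unique and has the arcsine law. Hence $f$ almost surely has a unique minimizer $x^*$, and $x^*$ is not a grid point. We run ELT on the grid $\{i2^{-m}\}$.

\head{Theorem 3.} In the model (\ref{time}), for every $V$ and every $r\ge1$, there is a random variable $Q\ge0$ with $\E Q\le7r^2m$ and the following property. With probability at least $1-3m/r$, ELT executes a trial within $2^{-m}$ of $x^*$ after at most $m+Q/p$ iterations.

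\head{Proof.} Define activity by (\ref{act}) with $f(x^*)$ in place of $\phi^*$. Let $Q$ be the number of active dyadic intervals of length greater than $2^{-m}$.

Fix such an interval $I$, active or not. If $V$ is constant on $I$, then $I$ is inactive and almost surely misses $x^*$. Otherwise rescale so that $V$ increases by 1 on $I$. Let $\xi_1,\xi_2$ be the heights of the left and right ends of $I$ above $\min_If$. By the reflection principle their joint density is
\[
\sqrt{2/\pi}\,(\xi_1+\xi_2)\,e^{-(\xi_1+\xi_2)^2/2},\qquad \xi_1,\xi_2>0 .
\]
Thus $U=(\xi_1-\xi_2)/(\xi_1+\xi_2)$ is uniform on $[-1,1]$ and independent of $s=\xi_1+\xi_2$. Also $\Pb(\xi_1>t_1,\xi_2>t_2)=\Pb(|X|>t_1+t_2)$, where $X$ is the standard normal increment of $f$ over $I$.

Let $F_1(t)$ be the probability that, to the left of $I$, the process falls at most $t$ below its value at the left end. Define $F_2$ likewise on the right. Each $F_j$ is a half-normal distribution function or is identically 1. So it is nonnegative, nondecreasing and concave on $[0,\infty)$. By independence of increments,
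\[
\Pb(x^*\in I)=\E F_1(\xi_1)F_2(\xi_2).
\]
By concavity, $F_1(\xi_1)F_2(\xi_2)$ lies between $1-|U|$ and $1+|U|$ times $F_1(s/2)F_2(s/2)$. If $x^*\in I$, then $I$ is inactive exactly when $|U|\le1/r$. Integrating over $U$ gives
\begin{equation}
\Pb(x^*\in I,\ I\mbox{ inactive})\le(2/r+1/r^2)\,\Pb(x^*\in I)\le(3/r)\,\Pb(x^*\in I). \label{miss}
\end{equation}

Concavity also gives
\[
\Pb(I\mbox{ active})\le\E F_1(r|X|)F_2(r|X|)\le(1+r^2)F_1(1)F_2(1)
\]
and
\[
\frac{\Pb(x^*\in I)}{F_1(1)F_2(1)}\ge\E\bigl[\min(\xi_1,1)\min(\xi_2,1)\bigr]=\int_0^1\!\!\int_0^1\Pb(|X|>t_1+t_2)\,dt_1dt_2 .
\]
By Jensen's inequality the last integral is at least $\Pb(|X|>1)>0.31$. Hence
\begin{equation}
\Pb(I\mbox{ active})\le7r^2\,\Pb(x^*\in I). \label{cost}
\end{equation}

Sum (\ref{miss}) and (\ref{cost}) over all intervals of the $m$ lengths. We obtain $\E Q\le7r^2m$, and with probability at least $1-3m/r$ all $m$ of the intervals containing $x^*$ are active. On this event, until the grid cell containing $x^*$ appears, the method does not stop and every non-full iteration halves the interval containing $x^*$. At most $Q/p$ iterations are full.\eop

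\head{Corollary 2.} In the model (\ref{time}) take $r=6m/\delta$. For every $V$, with probability at least $1-\delta$, ELT executes a trial within $2^{-m}$ of $x^*$ after at most $m+504\,m^3/(\delta^3p)$ iterations.

\head{Proof.} By Markov's inequality, $Q\le14r^2m/\delta$ with probability at least $1-\delta/2$.\eop

\section{Comparison with other methods}

We compare ELT first with a global estimate, then with a method that knows the variances, and finally with all possible methods.

Take $N=1$, $r>1$ and $0<\beta\le1$. In (\ref{R}), replace $|\phi(a)-\phi(b)|$ by $\mu|a-b|^\beta$, where $\mu$ is the largest ratio $|\phi(a)-\phi(b)|/|a-b|^\beta$ over the current intervals. Let $\sigma_1=1$ and let the other $\sigma_u$ tend to zero. With probability tending to $1/2$, namely when $g_1<0$, every long interval stays eligible. The globally tuned method then executes all $2^m+1$ trials before stopping, while Theorem~1 gives a polynomial in $m$.

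Suppose next that $V$ in (\ref{time}) is known. Then the observed increment in (\ref{R}) can be replaced by its standard deviation. The computation in Theorem~3 gives (\ref{cost}) with the factor $4r^2$, and (\ref{miss}) with the factor $4\E[s^2;s\ge r]=O(e^{-r^2/4})$. For fixed $\delta$ we may take $r^2=O(\log m)$, and $O(m\log m)$ trials suffice.

The next theorem shows that the rise from about $m$ to about $m^3$ trials is unavoidable when $V$ is unknown.

\head{Theorem 4.} There are absolute constants $c,C>0$ with the following property. Let $0<\delta\le1/4$ and $m\ge C\log_2(m/\delta)$. Consider any adaptive, possibly randomized, method that executes at most
\[
\frac{c\,m^3}{\delta^2\log_2^3(m/\delta)}
\]
trials at arbitrary points of $[0,1]$. Then for some $V$ in (\ref{time}), with probability greater than $\delta$, none of its trials is within $2^{-m}$ of $x^*$.

\head{Proof.} It suffices to prove this for a random $V$ independent of $B$ and of the method. Put
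\[
K=\Bigl\lfloor\frac m{4\log_2(m/\delta)}\Bigr\rfloor,\qquad T=\lfloor c_1K^2/\delta^2\rfloor,
\]
where the absolute constant $c_1\le1$ is chosen at the end. By taking $C$ large after that, we ensure that $K$ is large and $T\ge64K$. Also $T^{-K}\ge2^{-m/2}>3\cdot2^{-m}$. For small $c$ the method executes at most $KT/8$ trials.

{\it The time change.} The {\it nodes} of rank $j\le K$ are the $T^j$ equal half-open subintervals of $[0,1]$, the point 1 being added to the last. They form a $T$-ary tree whose {\it leaves} have rank $K$. Give each node $J$ other than the root an independent weight $\omega_J$, equal to $T$ with probability $1/T$ and to 1 otherwise. Define
\[
s(\mbox{root})=1,\qquad s(J)=s(I)\,\omega_J/(2T-1)\quad\mbox{for a child $J$ of $I$}.
\]
Let $V$ increase linearly by $s(J)$ on the middle third of each leaf $J$, and be constant elsewhere.

The increase of $V$ over a node $I$ is $s(I)W_I$. Here $W_I=1$ for a leaf, and otherwise $W_I=\sum_J\omega_JW_J/(2T-1)$, the sum being over the children of $I$. So $W_I$ depends only on the weights strictly below $I$, and $\E W_I=1$. By induction,
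\[
\E W_I^2\le1+\frac{T(T+1)}{(2T-1)^2}\,\E W_J^2\le2 .
\]
The Paley--Zygmund inequality gives $\Pb(W_J\ge1/2)\ge1/8$. By the Chernoff bound, at least $T/16$ children of $I$ have $W_J\ge1/2$, except with probability $e^{-T/64}$. Since always $W_I\ge2^{-K}$, every node satisfies
\begin{equation}
\Pb(W_I<1/64)\le e^{-T/64},\qquad \E W_I^{-1/2}\le8+2^{K/2}e^{-T/64}\le9. \label{W}
\end{equation}

{\it The path to the minimizer.} Let $I_j$ be the node of rank $j$ containing $x^*$. Call the rank $j<K$ {\it good} if
\[
\sup_{I_j}f\le f(x^*)+C_0\sqrt{s(I_j)}.
\]
We show that, for a large absolute constant $C_0$, each rank is good with probability at least $7/8$.

Put $\tau=V(x^*)$. Given $V$, the ratio $\tau/V(1)$ has the arcsine law. This law gives probability at most $\sqrt{2t}$ to any set of Lebesgue measure $t$. The total increase of $V$ over the nodes of rank $j$ with $W_I>C_1$ has mean at most $2/C_1$. Applying (\ref{W}) to the root, we get
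\[
\Pb(W_{I_j}>C_1)\le e^{-T/64}+\sqrt{256/C_1}\le1/16
\]
for a large absolute $C_1$.

We use two classical facts. Given $V$ and $\tau$, the processes $B(\tau\pm t)-B(\tau)$ are Brownian meanders \cite{De}. The meander of length 1 has density $\sqrt{\pi/2}/\rho_1$ with respect to the three-dimensional Bessel process $\rho$ started at zero \cite{Im}. Since $\E\rho_1^{-2}=1$, the Cauchy--Schwarz inequality and scaling show that the squared supremum of a meander of any length up to time $t$ has mean $O(t)$. Take $t=C_1s(I_j)$, which is determined by $V$ and $\tau$. For large $C_0$, Markov's inequality bounds by $1/16$ the probability that $W_{I_j}\le C_1$ and $j$ is not good. This proves the claim.

Consequently, with probability at least $3/4$, at least $K/2$ ranks are good.

{\it What the trials reveal.} The root is {\it open} from the start, and a trial opens every node containing its point. Opening a node reveals its weight and the values of $f$ at the ends of its children. Opening a leaf reveals its weight and all of $f$ on it. Let $\mathcal F$ be the information revealed during the run, together with the random seed of the method. Let $z$ be the least revealed value of $f$.

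A {\it frontier} node is an unopened child of an open node. The weights and increments in different children are independent given $s$ of the parent. By induction on the openings, the frontier nodes therefore have independent contents given $\mathcal F$. Each has its prior law, given $s$ of its parent, conditioned only on the increment of $f$ across it.

Call a frontier node $J$ with parent $I$ {\it low} if both of its end values are at most $z+h$, where $h=C_0\sqrt{s(I)}$. Its increment $x$ then satisfies $|x|\le h$. We claim that, for an absolute constant $c_2\in(0,1]$, every low node satisfies
\begin{equation}
\Pb\bigl(\inf\nolimits_Jf<z\mid\mathcal F\bigr)\ge c_2T^{-3/2}. \label{hid}
\end{equation}

Let $\gamma_w$ be the centered normal density of variance $w$. Suppose that $V$ increases by $w$ over $J$. By reflection, the increment, restricted to the event that $f$ falls on $J$ more than $h$ below its left end value, has density $\gamma_w(2h+x)$ for $x\ge-h$. With prior probability at least $1/(2T)$ we have $\omega_J=T$ and $1/64\le W_J\le4$, and then $s(I)/128\le w\le4s(I)$. So the restricted density, averaged over the prior, is at least a positive constant times $T^{-1}s(I)^{-1/2}$ for $|x|\le h$. By (\ref{W}), the unrestricted density of the increment is at most
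\[
\E(2\pi w)^{-1/2}\le9\sqrt{T/s(I)}.
\]
Taking the ratio gives (\ref{hid}).

{\it Conclusion.} The point $x^*$ lies in the middle third of a leaf. If the method succeeds, this leaf is open and $z=f(x^*)$, so $f$ does not go below $z$ on any frontier node. Writing $Z$ for the number of low frontier nodes, we obtain
\begin{equation}
\Pb(\mbox{success}\mid\mathcal F)\le\exp(-c_2ZT^{-3/2}). \label{succ}
\end{equation}

Suppose that the method succeeds and at least $K/2$ ranks are good. All $I_j$ are then open. Each good $I_j$ has $T-1$ children other than $I_{j+1}$, and each of these is open or low. All these children are pairwise disjoint, so a trial opens at most one of them. Hence
\[
Z\ge K(T-1)/2-KT/8\ge KT/4 .
\]

If the failure probability were at most $\delta\le1/4$, we would have $\Pb(Z\ge KT/4)\ge1/2$. Take $c_1=(c_2/16)^2$. By (\ref{succ}), the failure probability would then be at least
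\[
\tfrac12\Bigl(1-\exp\bigl(-c_2K/(4\sqrt T)\bigr)\Bigr)\ge\tfrac12(1-e^{-4\delta})>\delta,
\]
a contradiction.\eop

\head{Corollary 3.} Fix $\delta\in(0,1/4]$. Among the methods that, for every $V$ in (\ref{time}), come within $2^{-m}$ of $x^*$ with probability at least $1-\delta$, the least budget of trials is $m^{3+o(1)}$. For $1\le p\le m^2$ trials per iteration, the iteration bound of Corollary~2 is optimal up to a factor $O(\log^3m)$.

\head{Proof.} Combine Corollary 2 with Theorem 4, noting that $l$ parallel iterations can be simulated by $pl$ sequential trials.\eop

\begin{table}[ht]
\centering
\caption{Trials needed to come within $2^{-m}$ of the minimizer in the model (\ref{time}), for fixed $\delta\le1/4$ and in the worst case over $V$.}
\medskip
\begin{tabular}{lll}
\hline
Method & Time change & Trials\\
\hline
Bisection with the true variances & known & $O(m\log m)$\\
ELT with $p\le m^2$ & unknown & $O(m^3)$\\
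Any method & unknown & $\Omega(m^3/\log^3m)$\\
\hline
\end{tabular}
\end{table}

\section{A brief conclusion}

For centered Gaussian fields with independent increments, local tuning can replace all prior knowledge of the local constants. In each fixed dimension the reliability parameter can be chosen in advance, and the exact grid minimum is found with high probability at a cost polylogarithmic in the size of the grid. In one dimension, for continuous paths and a fixed failure probability, ignorance of the variances raises the cost to essentially the cube of the number of correct digits. Local tuning attains this order, and keeps it on up to $m^2$ processors.

These guarantees are probabilistic and do not apply to every Lipschitz function. They concern ELT and not the full rule of PLT, whose global term and shifted trial points we have omitted. The exponent of order $N^2$ in Theorem~1 is not claimed to be optimal, and for $N=1$ the bounds $\delta^{-3}$ and $\delta^{-2}$ leave a gap.

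\end{document}
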